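# Near-Optimal Regret for Limit Order Book Market Making with Costly Quote Updates and Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online market making when a trader's valuation is displayed only if no trade occurs. For i.i.d. valuations, Vischi, Stradi and Marchesi (2026) obtain $\widetilde O(\sqrt T)$ regret under this limit order book feedback, but their algorithm redraws its quotes in every round. We consider a market where each quote update costs $c$, feedback arrives with latency $\ell$, and the adversary sees the quotes after $d$ rounds. For arbitrary valuations and market prices, and any set of $K$ admissible prices, we give an algorithm whose regret, update costs included, is

$$O\Big(\big(\sqrt{(1+c+\ell)T}+cT/d\big)\log(KT/\delta)\Big)$$

with probability $1-\delta$. For i.i.d. valuations, the bound extends to continuous prices. Capped at $T$, this rate is optimal up to the logarithmic factor, even under full feedback, provided some price in $[1/3,2/3]$ is admissible. In particular, without latency and against an oblivious adversary, $\widetilde O(\sqrt T)$ updates suffice for $\widetilde O(\sqrt T)$ regret. The order book is essential: without it, unit update costs force regret $\widetilde\Omega(T^{2/3})$ on a grid of five prices.

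## 1 Introduction

Orders in a limit order book are meant to rest. Replacing one may incur a fee, and it forfeits the order's place in the queue. Reacting to news also takes time, during which other participants can exploit a stale quote (Budish et al., 2015).

The regret analysis of market making began without these frictions. Cesa-Bianchi et al. (2025) study two-bit feedback, where the maker sees the market price and the direction of any trade. They find the rate $T^{2/3}$ under regularity or independence assumptions. Maran and Restelli (2026) add the order book, which displays the valuation of a trader who does not transact. Vischi et al. (2026) prove that this feedback allows $\widetilde O(\sqrt T)$ regret for i.i.d. valuations and adversarial market prices.

That guarantee compares a maker who may move in every round with a benchmark that never moves. A constant fee per update makes it vacuous. The usual repair holds each quote for a batch of rounds, and this brings back the rate $T^{2/3}$.

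General theory suggests that the loss is unavoidable. Cesa-Bianchi et al. (2026a) show that a feedback graph admits $\widetilde O(\sqrt T)$ regret with switching costs exactly when, among any two actions, one observes both. The order book fails this test. If $b<b'<a<a'<1$, neither of the ask–bid pairs $(a,b)$ and $(a',b')$ always reveals the utility of the other. No argument based on the feedback graph alone can therefore improve the exponent $2/3$. This raises two questions.

> *(i) Is the order book still as good as full feedback when quotes are costly to change?*
>
> *(ii) How does regret depend on the update cost, the maker's latency, and the reaction time of the market?*

We show that the answer to the first is yes, up to a logarithmic factor, and we answer the second to the same precision.

### 1.1 Original Contributions

- **Few updates suffice.** On any finite price set, and against an adversary that needs at least $\tau$ rounds to react, our algorithm makes $\widetilde O(T/\tau)$ updates on every run. Its regret is $\widetilde O(\sqrt{(1+\ell)T}+\tau)$ with high probability (Theorem 4.4). Valuations may be adversarial and arbitrarily correlated with market prices. For i.i.d. valuations, prices may be continuous (Corollary 4.6). The case $\tau=1$, $\ell=0$ recovers the main bound of Vischi et al. (2026).

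- **The minimax rate.** On finite price sets meeting $[1/3,2/3]$, the minimax regret with update costs is
$$\widetilde\Theta\Big(\min\big\{T,\ \sqrt{(1+c+\ell)T}+cT/d\big\}\Big)$$
under both order book and full feedback (Corollary 4.5 and Theorem 5.1).

- **A separation on a fixed grid.** With a fixed number of prices and free updates, two-bit feedback already gives $\sqrt T$ regret. Unit update costs raise its exponent to $2/3$ on a five-point grid (Theorem 5.2), whereas the order book keeps the exponent $1/2$.

The structural ingredient is an *uncrossing* inequality. Two quote pairs can be replaced by their outer and inner pairs without lowering total utility, and the outer pair reveals both originals. Applying this at every quantile scale provides long, uninterrupted observations at no expected cost.

**Table 1.** Regret with $K$ prices, no latency and an oblivious adversary.

| Feedback | $c=0$ | $c=1$, earlier methods | $c=1$, this paper |
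|---|---|---|---|
| Full | $\widetilde O(\sqrt T)$ | $\widetilde O(\sqrt T)$ | – |
| Order book | $\widetilde O(\sqrt T)$, i.i.d. valuations | $\widetilde O(T^{2/3})$ | $\widetilde O(\sqrt T)$ |
| Two-bit | $\widetilde O(K\sqrt T)$ | $\widetilde O((KT)^{2/3})$ | $\widetilde\Omega(T^{2/3})$ for $K=5$ |

### 1.2 Related Works

Maran et al. (2026) study market making under inventory constraints, and Cesa-Bianchi et al. (2026b) study orders that cannot be cancelled when prices are fully observed. Our uncrossing inequality extends to four prices the two-price swap of Cesa-Bianchi et al. (2025) and Vischi et al. (2026). The linear lower bound in the latter paper uses exponentially fine prices, so it is consistent with our dependence on $\log K$.

Switching costs leave the full-feedback exponent unchanged (Kalai and Vempala, 2005), also with high probability (Altschuler and Talwar, 2018). For bandits, they raise it from $1/2$ (Auer et al., 2002) to $2/3$ (Arora et al., 2012; Dekel et al., 2014).

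The closest work in technique is Cesa-Bianchi et al. (2026a). The principle that steering play within a block can pay for the variance of block estimates is theirs. Gan (2026) uses a related covariance cancellation for bandits. Section 3 gives a single-probe version of this principle that also controls the fluctuations of the realized utility and tolerates latency. We handle late feedback across blocks by interleaving copies of the learner, following Weinberger and Ordentlich (2002).

## 2 Preliminaries

There are $T\ge2$ rounds. The set $\mathcal P\subseteq[0,1]$ of admissible prices contains $0$ and $1$. Unless stated otherwise, it has finite size $K$. In round $t$, the maker posts an ask–bid pair $x_t=(A_t,B_t)$ from
$$\mathcal U=\{(a,b)\in\mathcal P^2:a\ge b\}.$$
The *outcome* of the round is a valuation $V_t\in[0,1]$ and a market price $M_t\in[0,1]$. A pair earns
$$u_t(a,b)=(a-M_t)\mathbb 1\{V_t>a\}+(M_t-b)\mathbb 1\{V_t\le b\}\in[-1,1].$$

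*Two-bit feedback* consists of $M_t$, $\mathbb 1\{V_t>A_t\}$ and $\mathbb 1\{V_t\le B_t\}$. *Order book feedback* also shows $V_t$ when $B_t<V_t\le A_t$. *Full feedback* always shows the outcome.

The market has three known parameters.

- **Update cost $c\ge0$.** The maker pays $c$ whenever $x_t\ne x_{t-1}$. This also bounds the effect of losing $c$ fills to the queue after each update, if the feedback is unchanged.
- **Latency $\ell\in\{0,\dots,T-1\}$.** The feedback of round $t$ can first be used in round $t+\ell+1$.
- **Reaction time $d\in\{1,\dots,T\}$.** The adversary chooses $(V_t,M_t)$ from its private randomness and $x_1,\dots,x_{t-d}$. It is adaptive when $d=1$ and oblivious when $d=T$.

We say that $(A,B)$ *covers* $(a,b)$ if $B\le b\le a\le A$. As Vischi et al. (2026) observe, the order book feedback from $(A,B)$ then determines $u_t(a,b)$. It equals $a-M_t$ after a sale and $M_t-b$ after a purchase, and otherwise $V_t$ is displayed. The pair $o=(1,0)$ has nonnegative utility. It reveals the whole outcome, since it trades only when $V_t=0$.

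For a function $f$ and a distribution $\pi$ on $\mathcal U$, we write $f(\pi)=\sum_x\pi(x)f(x)$.

### 2.1 Performance Metric

The regret, the number of updates, and the regret with update costs are
$$R_T=\sup_{x\in\mathcal U}\sum_{t=1}^T\big(u_t(x)-u_t(x_t)\big),\qquad S_T=\sum_{t=2}^T\mathbb 1\{x_t\ne x_{t-1}\},\qquad R_T^c=R_T+cS_T.$$
The benchmark is evaluated on the realized outcomes. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal and have not been optimized.

## 3 Warm Up: A Single Window

Suppose that exponential weights with learning rate $\eta$ are frozen for blocks of $\tau$ rounds. Each block contributes $\eta$ times the variance of its total utility to the regret, which can be of order $\eta\tau^2$. This is why batching gives $T^{2/3}$.

A large variance, however, means that differences between quotes persist over time. One look at the market can then be turned into profit.

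### 3.1 Algorithm

**Algorithm 1: Hold and Probe.** *Input:* a window of rounds $1,\dots,n$, a distribution $\pi$ on $\mathcal U$, and $\gamma\in(0,1]$.

1. Draw $I\sim\pi$. Independently, choose the probe time $s\in\{1,\dots,n\}$ with probability $p_s=\gamma(n+s)/(4n^2)$. With the remaining probability, do not probe.
2. Post $I$ before the probe, or throughout the window if there is none.
3. If the probe time is $s$, post $o$ in rounds $s,\dots,\min\{s+\ell,n\}$.
4. In any remaining rounds, post a single pair $I'$ drawn from
$$\pi^s(x)=\pi(x)\Big(1+\tfrac12\big(u_s(x)-u_s(\pi)\big)\Big).$$

The vector $\pi^s$ is a distribution with $\pi^s\le2\pi$, and it is known by round $s+\ell+1$.

### 3.2 Theoretical Results

Fix the outcomes in the window. With $\|f\|^2=\sum_x\pi(x)f(x)^2$, define
$$e_t(x)=u_t(x)-u_t(\pi),\qquad D_s=\sum_{t=s}^ne_t,\qquad \mathcal E=\|D_1\|^2+\frac1n\sum_{s=1}^n\|D_s\|^2.$$

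**Lemma 3.1.** *Algorithm 1 probes with probability at most $\gamma/2$. Let $X=\sum_{t=1}^ne_t(x_t)$ be its excess utility over $\pi$, and let $r_n=\min\{n,\ell+1\}$. Then*
$$\mathbb E X\ge\frac{\gamma\,\mathcal E}{16n}-2\gamma r_n,\qquad \mathbb E X^2\le6\mathcal E+8\gamma r_n^2 .$$

The same quantity $\mathcal E$ governs the gain and the fluctuations, because the probe probabilities increase with time. This is what yields a high-probability bound below.

## 4 Near-Optimal Bounds for the Limit Order Book Case

### 4.1 Algorithm

Given pairs $x,y$, sort their four prices as $z_1\le z_2\le z_3\le z_4$. Their *outer pair* is $x\vee y=(z_4,z_1)$ and their *inner pair* is $x\wedge y=(z_3,z_2)$.

**Levels.** Let $w$ be a distribution on $\mathcal U$. Lay the pairs along $(0,1]$ in order of nonincreasing ask, giving $x$ an interval of length $w(x)$. Let $\alpha(v)$ be the pair at position $v$. Define $\beta(v)$ likewise, in order of nondecreasing bid. Small positions thus correspond to high asks under $\alpha$ and to low bids under $\beta$.

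For $k\ge1$, let $\sigma_k^A$ and $\sigma_k^B$ be the laws of $\alpha(v)$ and $\beta(v)$ for $v$ uniform on $(2^{-k},2^{-k+1}]$. Put $\sigma_k=(\sigma_k^A+\sigma_k^B)/2$. To sample from $\nu_k$, draw $x\sim\sigma_k^A$ and $y\sim\sigma_k^B$ independently, then output $x\vee y$ or $x\wedge y$ with equal probability. Level $k$ plays from
$$\pi_k=\tfrac16\big(3\sigma_1+\sigma_2+\sigma_{k+1}+\nu_{k+2}\big).$$

We also divide the mass of $w$ among the levels. Draw $Y\sim w$, and then uniform positions $v,v'$ in the $\alpha$-interval and the $\beta$-interval of $Y$. Set $\kappa=1$ if $\min\{v,v'\}>1/4$. For $k\ge2$, set $\kappa=k$ if $\min\{v,v'\}\in(2^{-k-1},2^{-k}]$. Define
$$w_k(x)=\mathbb P(Y=x,\ \kappa=k),\qquad \rho(x)=\mathbb P(Y=x\mid\kappa=1).$$
Thus $\sum_kw_k=w$. All utilities will be estimated relative to the central distribution $\rho$.

**Parameters.** The block length is $\tau=2^L\le d$. Put
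$$r=\min\{\tau,\ell+1\},\qquad m=1+\lceil\ell/\tau\rceil.$$
Let $N=2^H$ be the least power of two that is at least $\max\{2,\tau,\sqrt{rT/m}\}$, and set $\eta=2^{-16}/N$.

Level $k\le H$ receives the time share $\lambda_k=2^{-k}$. The deeper levels are merged into a level $\infty$, with $\lambda_\infty=1/N$, $w_\infty=\sum_{k>H}w_k$, and $\pi_\infty$ the point mass at $o$. Write $\mathcal L=\{1,\dots,H,\infty\}$. The shares over $\mathcal L$ sum to one.

**Schedule.** Start with the whole block. For $k=1,\dots,L$, split the remaining interval in half and let a fair coin choose which half becomes the window $J_k$. One round remains. Assign it to level $k\in\{L+1,\dots,H,\infty\}$ with probability $\tau\lambda_k$, and leave the other windows empty. For every round $t$ of the block and every $k\in\mathcal L$,
$$\mathbb P(t\in J_k)=\lambda_k,\qquad |J_k|\le N\lambda_k. \tag{1}$$

**Algorithm 2: Market Making with Resting Quotes.** Keep $m$ weight vectors on $\mathcal U$, with all entries initially $1$, and assign consecutive blocks to them cyclically. In a block with weight vector $W$:

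1. Normalize $W$ to a distribution $w$, build its levels, and draw the schedule.
2. On each nonempty $J_k$ with $k\le H$, run Algorithm 1 with distribution $\pi_k$ and $\gamma_k=|J_k|/(N\lambda_k)$. On $J_\infty$, post $o$.
3. Let $O_k$ indicate that window $J_k$ had no probe and that its pair covers every pair in the supports of $w_k$ and $\rho$. Let $q_k$ be the probability of this event given the schedule. For level $\infty$ and for empty windows, set $O_k=q_k=1$.
4. Once the feedback has arrived, set $W(x)\leftarrow W(x)/(1-\eta\widehat G(x))$, where
$$\widehat G(x)=\sum_{k\in\mathcal L}\frac{w_k(x)}{w(x)}\,\frac{O_k}{\lambda_kq_k}\,g_k(x),\qquad g_k(x)=\sum_{t\in J_k}\big(u_t(x)-u_t(\rho)\big). \tag{2}$$

Every term of (2) with a nonzero coefficient is observable by the covering property. Two blocks with the same weight vector are separated by $(m-1)\tau\ge\ell$ rounds, so the update is ready in time. The last block is cut off at the horizon.

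### 4.2 Theoretical Results

The first lemma is the property of market making that its feedback graph does not record.

**Lemma 4.1 (Uncrossing).** *For every outcome and all $x,y\in\mathcal U$,*
$$u_t(x\vee y)+u_t(x\wedge y)\ge u_t(x)+u_t(y).$$

As a result, the levels together earn at least as much as $w$, while each level observes its own part of $w$ with constant probability.

**Lemma 4.2.** *For every distribution $w$, every outcome and every integer $k\ge1$:*

*(a) $\sum_{j\ge1}2^{-j}u_t(\pi_j)\ge u_t(w)$.*

*(b) $w_k\le6\cdot2^{-k}\pi_k$ and $\rho\le3\pi_k$, coordinatewise.*

*(c) With probability at least $1/12$, a draw from $\pi_k$ covers every pair in the supports of $w_k$ and $\rho$.*

Part (b) bounds the variance of the estimates by the variance that the probes turn into profit. The next lemma shows that the profit is enough.

**Lemma 4.3.** *Fix $w$ and the outcomes in a complete block. Summing over that block, put*
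$$g(x)=\sum_t\big(u_t(x)-u_t(\rho)\big),\qquad Z=\sum_t\big(u_t(x_t)-u_t(\rho)\big).$$
*Then $\mathbb E\widehat G(x)=g(x)$ and $|\widehat G(x)|\le48N$ for every $x$. Moreover,*
$$\mathbb E\bigg[e^{-\eta Z}\sum_x\frac{w(x)}{1-\eta\widehat G(x)}\bigg]\le\exp\Big(\frac{5\eta rH\tau}{N}\Big).$$

This gives the main result.

**Theorem 4.4.** *Let $|\mathcal P|=K$, and let $\tau\le d$ be a power of two. Under order book feedback with latency $\ell$, Algorithm 2 always satisfies*
$$S_T\le3(1+\log_2\tau)\lceil T/\tau\rceil.$$
*For every adversary with reaction time $d$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T=O\Big(\big(\sqrt{(1+\ell)T}+\tau\big)\log(KT/\delta)\Big).$$

**Corollary 4.5.** *In Theorem 4.4, let $\tau$ be the largest power of two not exceeding $\min\{d,\sqrt{(1+c)T}\}$. With probability at least $1-\delta$,*
$$R_T^c=O\Big(\big(\sqrt{(1+c+\ell)T}+cT/d\big)\log(KT/\delta)\Big).$$
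*The bound holds for $\mathbb ER_T^c$ with $\log(KT)$ as the logarithmic factor. Alternatively, posting $o$ throughout gives $R_T^c\le T$.*

For stochastic valuations, no grid has to be given in advance.

**Corollary 4.6.** *Let $\mathcal P=[0,1]$ and let the valuations be i.i.d. from any unknown distribution. Allow $M_t$ to depend on the entire valuation sequence and on $x_1,\dots,x_{t-d}$. There is an algorithm that satisfies Theorem 4.4 and Corollary 4.5 with $K$ replaced by $T$.*

## 5 Impossibility Results

Each term of the rate is necessary, even with full feedback and a constant valuation.

**Theorem 5.1.** *Let $\mathcal P$ be finite or infinite and contain some $v\in[1/3,2/3]$. For every full-feedback algorithm with latency $\ell$, there is an adversary with reaction time $d$ and $V_t\equiv v$ such that*
$$\mathbb ER_T^c=\Omega\Big(\min\big\{T,\ \sqrt{(1+c+\ell)T}+cT/d\big\}\Big).$$
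*If the algorithm has $\mathbb ES_T\le S$ on every outcome sequence, where $S\ge1$, then some oblivious adversary forces $\mathbb ER_T=\Omega(T/S)$.*

Thus about $\sqrt T$ updates are also necessary for $\sqrt T$ regret. Our last result shows that the upper bound needs the order book.

**Theorem 5.2.** *Let $\mathcal P=\{0,\frac14,\frac12,\frac34,1\}$, $c=1$ and $\ell=0$. For every algorithm with two-bit feedback, some oblivious adversary with $M_t\equiv1/4$ forces $\mathbb ER_T^c=\Omega(T^{2/3}/\log T)$.*

## Appendix

Appendices A, B and C prove the statements of Sections 3, 4 and 5, respectively.

## A Warm Up

**Proof of Lemma 3.1.** The probability of probing is $\sum_sp_s=\gamma(3n+1)/(8n)\le\gamma/2$.

Set $D_{n+1}=0$. For the analysis, draw $I'$ after every probe, even if it is never posted. Without a probe, $X=D_1(I)$. With a probe at time $s$,
$$X=D_1(I)-D_s(I)+D_{s+1}(I')+\zeta,\qquad|\zeta|\le2r_n. \tag{3}$$
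Here $\zeta$ is the sum of $e_s(o)$ and of at most $r_n-1$ terms $u_t(o)-u_t(I')$.

Every $D_s$ has mean zero under $\pi$, and $I$ is independent of the probe time. So the terms involving $I$ have expectation zero. Since $D_s=e_s+D_{s+1}$,
$$D_{s+1}(\pi^s)=\frac12\sum_x\pi(x)e_s(x)D_{s+1}(x)=\frac14\big(\|D_s\|^2-\|D_{s+1}\|^2-\|e_s\|^2\big).$$
Summation by parts gives
$$\sum_{s=1}^np_s\big(\|D_s\|^2-\|D_{s+1}\|^2\big)=\frac{\gamma}{4n^2}\Big((n+1)\|D_1\|^2+\sum_{s=2}^n\|D_s\|^2\Big)=\frac{\gamma\mathcal E}{4n}.$$
Also $\|e_s\|^2\le1$, being the variance of a variable in $[-1,1]$. Therefore
$$\mathbb EX\ge\frac{\gamma\mathcal E}{16n}-\frac\gamma8-\gamma r_n\ge\frac{\gamma\mathcal E}{16n}-2\gamma r_n.$$

For the second moment, apply Cauchy–Schwarz to the four terms of (3). Using $p_s\le1/(2n)$ and $\pi^s\le2\pi$,
$$\mathbb EX^2\le4\|D_1\|^2+4\sum_sp_s\big(\|D_s\|^2+2\|D_{s+1}\|^2+4r_n^2\big)\le6\mathcal E+8\gamma r_n^2.\qquad\blacksquare$$

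## B Bounds for the Limit Order Book

**Proof of Lemma 4.1.** Put $\phi(z)=(z-M_t)\mathbb 1\{V_t>z\}$. Then
$$u_t(a,b)=\phi(a)+\phi(b)+M_t-b.$$
The two sides of the claim contain the same four values of $\phi$. Their difference is $b_x+b_y-z_1-z_2$, where $b_x,b_y$ are the bids of $x,y$. This is nonnegative because $z_1,z_2$ are the two smallest prices. $\blacksquare$

**Proof of Lemma 4.2.** (a) By construction, $\sum_{j\ge1}2^{-j}\sigma_j=w$. Shifting the index gives
$$\sum_{j\ge1}2^{-j}\sigma_{j+1}=2w-\sigma_1,\qquad\sum_{j\ge1}2^{-j}\sigma_{j+2}=4w-2\sigma_1-\sigma_2.$$
Hence $\sum_j2^{-j}\pi_j$ would equal $w$ if each $\nu_{j+2}$ were replaced by $\sigma_{j+2}$. Lemma 4.1 gives $u_t(\nu_{j+2})\ge u_t(\sigma_{j+2})$, which proves (a).

(b) The positions $v,v'$ are each uniform on $(0,1]$, and $Y=\alpha(v)=\beta(v')$. If $\kappa=k\ge2$, one of them lies in $(2^{-k-1},2^{-k}]$. Thus
$$w_k\le2^{-k-1}\big(\sigma^A_{k+1}+\sigma^B_{k+1}\big)=2^{-k}\sigma_{k+1}\le6\cdot2^{-k}\pi_k.$$
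If $\kappa=1$, both positions exceed $1/4$. So $w_1\le\frac12\sigma_1^A+\frac14\sigma_2^A$, and likewise for $B$. Averaging the two bounds gives $w_1\le\frac14(2\sigma_1+\sigma_2)\le\frac32\pi_k$ for every $k$. This settles the case $k=1$. Since $\mathbb P(\kappa=1)\ge1/2$, it also gives $\rho\le2w_1\le3\pi_k$.

(c) A pair in the support of $w_k$ or $\rho$ occupies a position above $2^{-k-1}$ in each ordering. The pairs $x,y$ used to sample $\nu_{k+2}$ come from positions at most $2^{-k-1}$. Hence the ask of $x$ is at least that pair's ask, and the bid of $y$ is at most its bid. So $x\vee y$ covers it. A draw from $\pi_k$ is such an outer pair with probability at least $\frac16\cdot\frac12$. $\blacksquare$

**Proof of Lemma 4.3.** Lemmas 3.1 and 4.2(c) give $q_k\ge1/24$. The coefficients $w_k(x)/w(x)$ sum to one, and (1) gives $|g_k(x)|\le2N\lambda_k$. Hence $|\widehat G(x)|\le48N$. In particular, the weights stay positive. Given the schedule, $O_k$ has mean $q_k$, and (1) gives $\mathbb Eg_k(x)=\lambda_kg(x)$. So $\mathbb E\widehat G(x)=g(x)$.

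For $k\le H$, let $X_k$ and $\mathcal E_k$ be the quantities of Lemma 3.1 for the window $J_k$. If the window is empty, set them and $\gamma_k$ to zero. Put $X_\infty=0$ and
$$\Gamma=\mathbb E\sum_{k\le H}\frac{\mathcal E_k}{\lambda_k}.$$
By (1), $\mathbb E\gamma_k=\tau/N$.

In window $k\le H$, we have $g_k=D_1-D_1(\rho)$ and $D_1(\pi_k)=0$. Jensen's inequality and $\rho\le3\pi_k$ give $D_1(\rho)^2\le3\|D_1\|^2$. Therefore
$$g_k(\pi_k)^2\le3\mathcal E_k,\qquad\sum_x\pi_k(x)g_k(x)^2\le4\mathcal E_k. \tag{4}$$

*Step 1: the second moment of the estimates.* Applying Jensen's inequality to (2),
$$\sum_xw(x)\widehat G(x)^2\le\sum_{k\in\mathcal L}\frac{O_k}{\lambda_k^2q_k^2}\sum_xw_k(x)g_k(x)^2.$$
By Lemma 4.2(b) and (4), a term with $k\le H$ has mean at most $24\cdot6\cdot4\,\mathcal E_k/\lambda_k$ given the schedule. For level $\infty$, the mass of $w_\infty$ is at most $6\lambda_\infty$, and $g_\infty(x)^2\le4|J_\infty|$. Since $\mathbb E|J_\infty|=\tau\lambda_\infty$,
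$$\mathbb E\sum_xw(x)\widehat G(x)^2\le576\,\Gamma+24\tau. \tag{5}$$

*Step 2: the mean of the utility.* Write $Z=\sum_{k\in\mathcal L}Z_k$ with $Z_k=X_k+g_k(\pi_k)$. Merging the levels beyond $H$ changes the mean utility of a round by at most $2/N$. By (1) and Lemma 4.2(a),
$$\mathbb E\sum_{k\in\mathcal L}g_k(\pi_k)\ge g(w)-\frac{2\tau}N.$$
Given the schedule, Lemma 3.1 bounds the mean of $X_k$ below by $\mathcal E_k/(16N\lambda_k)-2r\gamma_k$. Summing over $k\le H$ and using $rH\ge1$,
$$\mathbb EZ\ge g(w)+\frac{\Gamma}{16N}-\frac{4rH\tau}{N}. \tag{6}$$

*Step 3: the second moment of the utility.* The shares sum to one, so $Z^2\le\sum_kZ_k^2/\lambda_k$ by Cauchy–Schwarz. A window of length $n=|J_k|$ has $r_n^2\le rn\le rN\lambda_k$. For $k\le H$, Lemma 3.1 and (4) therefore give
$$\mathbb E[Z_k^2\mid\text{schedule}]\le18\,\mathcal E_k+16\gamma_krN\lambda_k.$$
Also $Z_\infty^2\le4|J_\infty|$. Hence
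$$\mathbb EZ^2\le18\,\Gamma+16rH\tau+4\tau\le18\,\Gamma+20rH\tau. \tag{7}$$

*Step 4: cancellation.* For $|y|,|z|\le1/4$,
$$\frac{e^{-z}}{1-y}\le e^{y+y^2-z}\le1+y-z+5y^2+2z^2.$$
The first inequality uses $-\ln(1-y)\le y+y^2$. The second uses $e^s\le1+s+s^2$ for $|s|\le1$.

Take $y=\eta\widehat G(x)$ and $z=\eta Z$. Both are in range, since $|\widehat G(x)|\le48N$ and $|Z|\le2\tau\le2N$. Average over $w$ and apply (5)–(7). The expectation in the lemma is then at most
$$1+\eta\Gamma\Big(2916\,\eta-\frac1{16N}\Big)+\frac{4\eta rH\tau}{N}+160\,\eta^2rH\tau.$$
Since $\eta N=2^{-16}$, the coefficient of $\Gamma$ is negative and $160\,\eta\le1/N$. The expression is thus at most $1+5\eta rH\tau/N$. $\blacksquare$

**Proof of Theorem 4.4.** A block has $L+1$ nonempty windows. Each causes at most three updates, counting the one at its start. This proves the bound on $S_T$.

Condition on the adversary's private randomness. Since $\tau\le d$, the outcomes in a block are determined by the quotes posted before it. Lemma 4.3 therefore applies conditionally on all earlier draws of the algorithm.

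Fix one of the $m$ weight vectors and number its complete blocks $1,\dots,n$. Let $g^{(j)}$ and $Z^{(j)}$ be the quantities of Lemma 4.3 in block $j$. Let $W_j$ be the weights after that block, and put $\Phi_j=\sum_xW_j(x)$. Consider the processes
$$\frac{\exp\big(\eta\sum_{i\le j}g^{(i)}(x)\big)}{W_j(x)}\quad(x\in\mathcal U),\qquad\quad\frac{\Phi_j}{|\mathcal U|}\exp\Big(-\eta\sum_{i\le j}Z^{(i)}-\frac{5\eta rH\tau j}{N}\Big).$$
All are nonnegative supermartingales starting at $1$. For the first family, this follows from $\mathbb E[1-\eta\widehat G(x)]=1-\eta g(x)\le e^{-\eta g(x)}$. For the last process, it is the final claim of Lemma 4.3.

By Markov's inequality and a union bound, with probability at least $1-\delta/m$, each process in the first family ends at most at $2m|\mathcal U|/\delta$, and the last ends at most at $2m/\delta$. Multiply these bounds, and use $W_n(x)\le\Phi_n$ and $|\mathcal U|\le K^2$. For every $x$,
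$$\sum_{j\le n}\big(g^{(j)}(x)-Z^{(j)}\big)\le\frac2\eta\ln\frac{2mK^2}{\delta}+\frac{5rH\tau n}{N}.$$
The terms involving $\rho$ cancel, so the left side is the regret against $x$ on these blocks.

Now sum over the weight vectors. An incomplete last block adds at most $2\tau$. With probability at least $1-\delta$,
$$R_T\le2^{17}mN\ln\frac{2mK^2}{\delta}+\frac{5rHT}{N}+2\tau.$$
The parameters satisfy $m\le T$, $m\tau\le\ell+2\tau$, $mr\le3(\ell+1)$ and $H\le\log_2(2T)$. The choice of $N$ gives
$$mN\le4m\tau+2\sqrt{mrT},\qquad rT/N\le\sqrt{mrT}.$$
Since $\ell\le\sqrt{(1+\ell)T}$, the theorem follows. The same proof applies if play stops at a fixed time before $T$. $\blacksquare$

**Proof of Corollary 4.5.** This choice gives $\tau\le\sqrt{(1+c)T}$ and $cT/\tau\le2(cT/d+\sqrt{cT})$. Substitute both into Theorem 4.4. The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. The last claim holds because $u_t(o)\ge0$. $\blacksquare$

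**Proof of Corollary 4.6.** Let $T_0=\lceil\sqrt T\rceil$. Post $o$ in the first $T_0+\ell$ rounds. In any remaining rounds, run Algorithm 2, tuned for horizon $T$, on
$$\mathcal P'=\{V_1,\dots,V_{T_0}\}\cup\{i/T_0:0\le i\le T_0\}.$$
Conditionally on the valuations, Theorem 4.4 applies with at most $2T_0+1$ prices.

Let $h=\lceil(T/T_0)\ln(T/\delta)\rceil$. Sort all $T$ valuations, breaking ties at random. The positions of the first $T_0$ valuations form a uniformly random subset. They miss a given run of $h$ consecutive positions with probability at most $e^{-hT_0/T}\le\delta/T$. So, with probability at least $1-\delta$, every interval disjoint from $\mathcal P'$ contains fewer than $h$ valuations.

Round any pair $(a,b)$ down to $(a',b')$ with coordinates in $\mathcal P'$. The rounded pair is feasible, and the intervals $(a',a]$ and $(b',b]$ are disjoint from $\mathcal P'$. When $V_t$ lies in neither interval, the two pairs make the same trade and their utilities differ by at most $1/T_0$. The initial phase and the rounding therefore add at most
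$$T_0+\ell+T/T_0+4h$$
to the regret. Rescaling $\delta$ completes the proof. $\blacksquare$

**Remark.** Vischi et al. (2026) average utilities over the valuation. If $M_t$ is chosen without seeing $V_t,V_{t+1},\dots$, the same bound holds for their regret. Their Lemmas 3.1 and 3.2 show that some feasible pair on the uniform grid of mesh $1/T_0$ is within $5T/(2T_0)$ of their benchmark. For all these pairs and for the maker, the Azuma–Hoeffding inequality and a union bound show that realized and averaged utilities differ by $O(\sqrt{T\log(T/\delta)})$.

## C Proofs of the Impossibility Results

**Proof of Theorem 5.1.** We adapt standard constructions for limited switching; see Altschuler and Talwar (2018).

Set $V_t=v$ and $M_t=v+\xi_t/3$, with $\xi_t\in\{-1,0,1\}$. Let $z_t=1$ if the maker buys, $z_t=-1$ if it sells, and $z_t=0$ otherwise. It buys at a price of at least $v$ and sells below $v$, so $u_t(x_t)\le z_t\xi_t/3$. The fixed pairs $(1,v)$ and $o$ earn $\xi_t/3$ and $0$, respectively.

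*An oblivious adversary.* Fix an integer $1\le h\le T$ and put $n=\lfloor T/h\rfloor\ge T/(2h)$. On each of $n$ consecutive blocks of length $h$, let $\xi_t$ equal an independent fair sign $\epsilon_i$. Set $\xi_t=0$ afterwards. By Khintchine's inequality, the benchmark earns in expectation at least
$$\frac h3\,\mathbb E\Big(\sum_i\epsilon_i\Big)_+\ge\frac h6\sqrt{\frac n2}\ge\frac{\sqrt{hT}}{12}.$$

The first quote of a block is independent of that block's sign. Changing it within the block raises $\sum_tz_t\xi_t/3$ by at most $2h/3$. So the maker's expected utility is at most $\frac23h\,\mathbb ES_T$. If $h\le\ell+1$, all quotes in a block are independent of its sign, and the expected utility is at most zero.

Choose $h=\min\{T,\max\{\ell+1,\lfloor c\rfloor\}\}$. Then $h\le\ell+1$ or $h\le c$, so the expected utility net of update costs is nonpositive. Therefore
$$\mathbb ER_T^c\ge\frac{\sqrt{hT}}{12}=\Omega\Big(\min\big\{T,\sqrt{(1+c+\ell)T}\big\}\Big). \tag{8}$$

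For the claim about $S$, suppose first that $T\ge256S^2$ and take $h=\lfloor T/(256S^2)\rfloor$. Then
$$\mathbb ER_T\ge\frac{\sqrt{hT}}{12}-\frac23hS\ge\frac{\sqrt{hT}}{24}=\Omega(T/S).$$
Otherwise, $h=1$ gives $\mathbb ER_T\ge\sqrt T/12\ge T/(192S)$.

*A reacting adversary.* Define recursively $\mu_t=\mathbb E[z_t\mid x_1,\dots,x_{t-d}]$, and set $\xi_t=1$ if $\mu_t<1/2$ and $\xi_t=-1$ otherwise. This adversary has reaction time $d$. Comparing the maker with the average of the two fixed pairs,
$$\mathbb ER_T\ge\frac13\sum_t\mathbb E\big[(\tfrac12-z_t)\xi_t\big]=\frac13\sum_t\mathbb E\big|\tfrac12-\mu_t\big|\ge0.$$
For $t>d$, we have $|\frac12-z_{t-d}|\ge\frac12$ and $\mathbb E|\mu_t-z_{t-d}|\le2\,\mathbb P(z_t\ne z_{t-d})$. One update accounts for at most $d$ indices with $z_t\ne z_{t-d}$. Hence
$$\mathbb ER_T\ge\frac{T-d}{6}-\frac{2d}{3}\,\mathbb ES_T.$$

Suppose $d\le T/2$. If $\mathbb ES_T\le T/(16d)$, then $\mathbb ER_T\ge T/24$. Otherwise, the expected update cost is at least $cT/(16d)$, while $\mathbb ER_T\ge0$. In both cases, $\mathbb ER_T^c=\Omega(\min\{T,cT/d\})$. If $d>T/2$, then $cT/d\le2c$ and this bound already follows from (8). The better of the two adversaries proves the theorem. $\blacksquare$

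**Proof of Theorem 5.2.** We use the following theorem of Dekel et al. (2014). For every two-armed bandit algorithm, there is a fixed sequence of reward vectors $y_t\in[0,1]^2$ on which the expected regret plus the expected number of switches is $\Omega(T^{2/3}/\log T)$.

For $y\in[0,2]^2$, let $F_y$ be the distribution on $\{0,\frac14,\frac34,1\}$ with
$$\mathbb P(V=0)=\frac14,\qquad\mathbb P\big(V\ge\tfrac34\big)=\frac12+\frac{y(1)}{16},\qquad\mathbb P(V=1)=\frac14+\frac{y(2)}{32}.$$
Draw $V_t\sim F_{y_t}$ independently and set $M_t=1/4$.

Call $x^1=(\frac12,0)$ and $x^2=(\frac34,0)$ *good*, and all other pairs *bad*. The bid $0$ earns $1/16$ in expectation, and the ask of $x^i$ earns $(8+y_t(i))/64$. Every other bid or ask earns at most zero. Thus $x^i$ earns $(12+y_t(i))/64$, and every bad pair earns at most $9/64$.

We build a bandit algorithm that simulates the maker.

- If the maker posts $x^i$, pull arm $I_t=i$. The law of the two-bit feedback from $x^i$ depends only on $y_t(i)$, so it can be sampled.
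- If the maker posts a bad pair, pull a uniformly random arm $I_t$. Let $y'$ have $2y_t(I_t)$ in coordinate $I_t$ and zero in the other. Generate the feedback from a valuation drawn from $F_{y'}$. Since $F_y$ is affine in $y$, this valuation has law $F_{y_t}$.

The simulated maker therefore behaves exactly as in the market above. Let $n_{\rm bad}$ be the number of its bad rounds. The bandit algorithm switches at most $S_T+2n_{\rm bad}$ times, and the expected utilities give
$$64\,\mathbb ER_T\ge\max_i\sum_ty_t(i)-\mathbb E\sum_ty_t(I_t)+3\,\mathbb En_{\rm bad}.$$
So the bandit algorithm's expected regret plus its expected number of switches is at most $64\,\mathbb ER_T+\mathbb ES_T\le64\,\mathbb ER_T^c$. The cited theorem completes the proof. $\blacksquare$
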